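# Spike bursts as natural experiments in networks of threshold-crossing neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the effect of a spike on other neurons can be inferred from spike trains alone, when the neurons share unobserved input. We consider recurrent networks of threshold-crossing neurons, without reset or refractory period, coupled by smooth, delayed synapses of finite duration and arbitrary strength. The input is the sum of partly overlapping Gaussian noise, passed through a double-exponential filter, and an arbitrary independent smooth process with finite moments. Any number of neurons may be unrecorded. We prove three results. First, pair correlations do not suffice: common input can reproduce exactly the single-neuron statistics and the cross-correlation function of a weakly connected pair. Second, in the limit of vanishing burst duration, observing an isolated triplet of spikes is equivalent, in total variation, to observing an isolated doublet and injecting one more spike. The causal effect of this spike is therefore determined by passive observation. Third, correlation functions of order at most three determine which recorded neurons are directly connected, together with the delay, duration, and initial sign of each synaptic potential.

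## 1 Introduction

A neuron that tends to fire after another neuron may be driven by it, or the two may be following a signal that the experimenter does not see. This ambiguity has accompanied the cross-correlogram since its early use (Perkel, Gerstein, & Moore, 1967), and it remains a main obstacle to inferring circuits from spike recordings (Stevenson, 2023).

Three kinds of remedy have been developed. One is to fit a model of the neurons and their hidden input (Nykamp, 2007; Kulkarni & Paninski, 2007). Another attributes the fastest part of the correlations to synapses (Platkiewicz et al., 2019; Saccomano et al., 2024; Wakhloo & Mizera, 2026). The third looks for natural experiments, in which chance decides whether a spike occurs. Lansdell and Kording (2023) compare inputs that barely reach threshold with inputs that barely miss it, which requires access to the subthreshold drive. Lepperød et al. (2023) combine refractoriness with optogenetic stimulation.

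Here we consider neurons that fire at the upward threshold crossings of a fluctuating potential (Burak, Lewallen, & Sompolinsky, 2009; Tchumatchenko et al., 2010). Burak et al. showed that common input can make one such neuron follow another with a typical latency, as though the two were connected. They also found that, for a typical causal filter, the spike auto-correlation function does not vanish at short times, so that closely spaced spikes are not suppressed. We show that their second finding resolves the ambiguity raised by the first.

The main result is that the number of spikes in a short, isolated burst behaves as a randomized treatment. This natural experiment can be read from the spike train, without voltage measurement or stimulation. The synapses may be slower than the common input, the coupling may be strong, and the statistics of the hidden input need not be known. To our knowledge, no such result was previously available.

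Clusters of crossings in the relevant class of processes were studied by Longuet-Higgins (1962) and Wong (1966). Our proof rests on McKean's (1963) formula for the zeros of integrated Brownian motion. The conditioning of this process to avoid zero was analyzed by Groeneboom, Jongbloed, and Wellner (1999).

The model is defined in Sec. 2. We first show that pair correlations can be imitated (Sec. 3). We then treat isolated bursts (Sec. 4) and recover the direct connections from third-order correlations (Sec. 5). Proofs are given in the appendices.

## 2 Formalism and assumptions

The network contains finitely many neurons, of which any subset may be recorded. The potential of neuron $i$, measured from its threshold $\theta_i$, is

$$u_i(t)=g_i(t)+h_i(t)-\theta_i+\sum_j (J_{ij}\circ\chi_j)(t),\tag{1}$$

where $\circ$ denotes convolution. The spike train $\chi_i$ is a sum of delta functions at the upward zero crossings of $u_i$. There is no reset and no refractory period.

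### Inputs

The Gaussian input is $g_i=f\circ s_i$, where the $s_i$ are jointly Gaussian white noises with $\langle s_i(t)s_j(t')\rangle=\Sigma_{ij}\delta(t-t')$. The matrix $\Sigma$ is positive definite, and we scale the potentials so that $\Sigma_{ii}=1$. The filter $f$ is the causal double exponential with time constants $\tau_1,\tau_2$, normalized so that

$$\ddot g_i+\alpha\dot g_i+\beta g_i=s_i,\qquad \alpha=\tau_1^{-1}+\tau_2^{-1},\quad \beta=(\tau_1\tau_2)^{-1}.\tag{2}$$

This includes the partly overlapping inputs of Burak et al. (2009).

The hidden input $h=(h_i)$ is any process, independent of $s$, whose $C^3$ norm on each bounded interval has finite moments of all orders. It may be non-Gaussian, non-stationary, and correlated across neurons in any way.

### Synapses

Each synaptic potential $J_{ij}$ belongs to $C^3(\mathbb R)$, vanishes outside an interval $[d,d']$ with $d>0$, and has finitely many intervals of monotonicity. Its size is unrestricted.

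Let $\mathcal F_t$ be generated by the entire process $h$, and by the noise and spikes up to time $t$. We assume that the noise after $t$ is independent of $\mathcal F_t$, and that spike counts in bounded intervals have finite moments. Both properties hold automatically if the network is switched on at a finite time, which we take to be earlier than $-d$. They also hold for a feedforward network running since $t=-\infty$ (Appendix A).

We fix a time $\delta\le\min(d,1)/3$ that is sufficiently small, depending only on $\tau_1,\tau_2$.

## 3 Pair correlations

Saccomano et al. (2024) gave point-process examples in which different causal effects produce the same correlogram. An exact ambiguity also occurs within the present model.

Consider two neurons in steady state, with $\Sigma=I$ and $\theta_1\theta_2\ne0$. Let $h_1,h_2$ be independent, centered, stationary Gaussian processes with spectral density $(1+\omega^2)^{-4}$. The only synapse is $J_{21}=\gamma J$, where $J$ is any infinitely differentiable synaptic potential.

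**Theorem 1.** *For every sufficiently small $\gamma$, there is a stationary hidden input for which two unconnected neurons satisfy the following. Each spike train has the same distribution as in the connected pair. The cross-correlation function $\langle\chi_1(0)\chi_2(t)\rangle$ equals that of the connected pair at every $t$.*

Thus no analysis of rates, interval statistics, and pair correlation functions can detect synapses throughout the class of networks defined in Sec. 2.

## 4 Isolated bursts

Fix a neuron $j$, an integer $k\ge2$, and a short duration $\varepsilon$. An isolated burst of size $k$ is the event

$$E_k=\{\text{neuron } j \text{ fires exactly } k \text{ spikes in } [-\delta,\delta],\text{ all of them in }[0,\varepsilon]\}.$$

We compare this observation with an intervention. Let $P^{+n}$ describe the network when $n$ extra spikes are sent down the axon of neuron $j$ at time zero, so that $nJ_{ij}(t)$ is added to each potential $u_i$. The intervention has no effect before time $d$, and so does not alter the events $E_k$.

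Let $Y$ consist of the hidden input $h$ and all spike trains, recorded or not, at all times, except for the spikes of neuron $j$ in $[0,\varepsilon]$.

**Theorem 2.** *For every network of Sec. 2 and every $k\ge2$,*

$$\lim_{\varepsilon\to0}\ \big\|P(Y\in\cdot\mid E_k)-P^{+(k-2)}(Y\in\cdot\mid E_2)\big\|_{\rm TV}=0.\tag{3}$$

*Moreover, as $\varepsilon\to0$, $P(E_k)$ is of order $\varepsilon^{5/2}\log^2(1/\varepsilon)$, and $P(E_k)/P(E_2)\to\kappa_k/\kappa_2$. The constants $\kappa_k$, given in Eq. (20), are the same for all networks.*

### The effect of one spike

For any bounded function $\Psi(Y)$ of the recorded activity, Eq. (3) gives

$$\langle\Psi\mid E_3\rangle-\langle\Psi\mid E_2\rangle=\langle\Psi\mid E_2\rangle^{+1}-\langle\Psi\mid E_2\rangle+o(1).\tag{4}$$

The left side is a statistic of the undisturbed spike trains. The right side is the causal effect of adding one spike to a doublet, through all direct and indirect pathways. In particular, if no pathway leads from neuron $j$ to neuron $i$, the statistics of neuron $i$ around doublets and triplets coincide in the limit, however strong the common input is.

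### Why the burst size is random

A short burst requires the potential to be near threshold with a slope near zero. This is a strong condition on the input, but it is the same condition for every $k\ge2$. The number of spikes is then decided by noise fluctuations whose amplitude vanishes with $\varepsilon$.

The difficulty is that isolation is itself a rare event, and conditioning on it could magnify small differences between doublets and triplets. We show that an isolated burst is flanked, with probability tending to one, by two unobserved downward crossings. Their distances from the burst are much larger than $\varepsilon$, yet tend to zero. At these crossings the potential has lost its memory of $k$ (Appendix C), and between them too little time passes for the hidden input to matter (Appendix D).

## 5 Third-order correlations

Theorem 2 concerns the total effect of a spike. To distinguish direct from indirect connections we drop the requirement of isolation. Let $W$ be the number of ordered pairs of distinct spikes of neuron $j$ in $[0,\varepsilon]$. Let $N_i(I)$ count the spikes of a neuron $i\neq j$ in an interval $I$. Define

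$$\nu_\varepsilon(I)=\frac{\langle W N_i(I)\rangle}{\langle W\rangle}
=\frac{\int_I dt\iint_{[0,\varepsilon]^2}c_{jji}(t_1,t_2,t)\,dt_1dt_2}{\iint_{[0,\varepsilon]^2}c_{jj}(t_1,t_2)\,dt_1dt_2},\tag{5}$$

where $c_{jj}$ and $c_{jji}$ are the spike correlation functions without their delta-function terms.

**Theorem 3.** *For every network of Sec. 2, and every compact interval $I\subset(\delta,\infty)$ of positive length, the following hold as $\varepsilon\to0$.*

*(a) If $J_{ij}$ has no zero in $I$, then $\nu_\varepsilon(I)\to0$.*

*(b) If $J_{ij}$ vanishes throughout $I$, then $\liminf\nu_\varepsilon(I)>0$.*

*(c) Suppose that $I$ is sufficiently short and begins at the onset of $J_{ij}$. Then $\liminf\nu_\varepsilon(I)>0$ if $J_{ij}$ starts out positive, and $\nu_\varepsilon(I)\to0$ if it starts out negative.*

Consequently, two networks whose recorded neurons have the same correlation functions up to third order have the same direct connections among those neurons. The supports and initial signs of the synaptic potentials also agree. The networks may differ in their inputs, thresholds, time constants, and numbers of hidden neurons. By Theorem 1, three is the lowest order with this property.

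The mechanism is that a close pair of spikes is typically surrounded by further spikes at all longer time scales. Their number diverges as $\varepsilon\to0$, while the inputs stay bounded in probability. A direct synapse sums these spikes and carries its target far from threshold. An intermediate neuron responds with a bounded mean number of crossings, and so cannot pass the large signal on (Appendix E).

## 6 Summary

In the threshold-crossing model, common input can imitate a synapse exactly at the level of pair correlations, but not at third order. In addition, the spike trains determine the effect of a single injected spike, at any coupling strength and in the presence of hidden neurons and hidden input.

These are statements about what the spike statistics determine in principle. Short bursts are rare, the errors that appear in the proof of Theorem 2 decay only logarithmically, and we have not bounded the required recording time. The effect in Eq. (4) is that of a spike added to a doublet, and may differ from that of a spike added at a typical time. Theorem 3 relies on linear summation of arbitrarily many synaptic potentials, and does not give their amplitudes.

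Both theorems use arbitrarily short interspike intervals, so they do not apply as stated to neurons with a reset or a refractory period. It would be interesting to know how much of the randomization survives when the refractory period is short but finite.

## Appendix A. Local form of the potentials

Below, $c$ and $C$ are positive constants independent of $\varepsilon$. Unless stated otherwise they may depend on the network, on $\delta$, and on $k$. A norm without a subscript is the $C^1$ norm on the interval under consideration.

We use the Kac–Rice formula for Gaussian processes with weights (Azaïs & Wschebor, 2009, Ch. 6). It expresses the expected sum of a nonnegative functional over tuples of upward crossings as an integral over their times and slopes $q_l>0$. The integrand is $\prod q_l$, times the joint density of the values and slopes, times the conditional expectation of the functional. Tangencies have probability zero by Bulinskaya's lemma.

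Write $\mathcal F=\mathcal F_{-2\delta}$. Since $3\delta\le d$, on $[-2\delta,\delta]$ we have

$$u_i=m_i+z_i,\qquad z_i(t)=\int_{-2\delta}^t f(t-t')s_i(t')\,dt',\tag{6}$$

where $m$ is $\mathcal F$-measurable and $z$ is independent of $\mathcal F$. The variable $A=1+\max_i\|m_i\|_{C^3}$ has finite moments of all orders. We may also write

$$z_i=\Sigma_{ij}z_j+z_i^\perp,\tag{7}$$

where $z^\perp$ is independent of $(\mathcal F,z_j)$. For $i\ne j$, the process $z_i^\perp$ is distributed as a nonzero multiple of $z_i$.

### Firing rate

Suppose a potential is a known function $\mu$ plus a fixed nonzero multiple of such a process $z$, started between $\delta/2$ and $3\delta$ earlier. The covariance of its value and slope is then bounded above and below. Rice's formula gives, for its firing rate $\lambda$,

$$c\,e^{-C(\mu^2+\dot\mu^2)}\le\lambda\le C e^{-c\mu^2}\big(1+\max(\dot\mu,0)\big).\tag{8}$$

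### Successive spikes

Given $\mathcal F$, the pair $(u_j,\dot u_j)$ is a Gaussian Markov process satisfying

$$\ddot u_j+\alpha\dot u_j+\beta u_j=a+s_j,\qquad a=\ddot m_j+\alpha\dot m_j+\beta m_j,\qquad \|a\|\le CA.\tag{9}$$

Start from $(0,q)$. After a time $\Delta$ the mean state is $(qf(\Delta),q\dot f(\Delta))+(O(A\Delta^2),O(A\Delta))$, where $f(\Delta)$ is comparable to $\Delta$. After the two coordinates are divided by $\Delta^{3/2}$ and $\Delta^{1/2}$, the covariance is bounded above and below. For $q,q'>0$, the rescaled distance from the mean to $(0,q')$ is at least $c(q+q')/\sqrt\Delta-CA\sqrt\Delta$. The transition density therefore satisfies

$$p_\Delta(q,q')\le \frac{C}{\Delta^{2}}\exp\left[-\frac{c\,(q^2+q'^2)}{\Delta(1+A\sqrt\Delta)^2}\right].\tag{10}$$

For $t\in[-\delta,\delta]$, the density of the state at $(0,q)$ is bounded, and so is its integral over $q$. Inserting Eq. (10) in the Kac–Rice formula and integrating over the slopes gives, for $t_1<t_2<t_3$ in this interval,

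$$c_{jj}(t_1,t_2\mid\mathcal F)\le CA^4,\qquad c_{jjj}(t_1,t_2,t_3\mid\mathcal F)\le \frac{CA^6}{t_3-t_1}.\tag{11}$$

### Moments of spike counts

On a subinterval of length at most $A^{-2}$ we have $1+A\sqrt\Delta\le2$. There Eq. (10) gives

$$\iint q'\,p_\Delta(q,q')\,dq'd\Delta\le\frac Cq,\qquad \iint p_\Delta(q,q')\,dq'd\Delta\le\int_0^\infty\frac{C\,dq'}{q^2+q'^2}\le\frac Cq.$$

Integrate the Kac–Rice formula for $n$ spikes from the last spike to the first. Each factor $1/q$ cancels the weight $q$ of the preceding spike. Hence the $n$th conditional binomial moment of the count is at most $C^n$.

Summing over subintervals, the count in $[-\delta,\delta]$ has conditional $L^p$ norm at most $C_pA^2$. Only $m_j$ enters this bound, and the time origin is arbitrary. Induction over time intervals, or over the neurons of a feedforward network, proves the finiteness of moments stated in Sec. 2. In both cases the spikes are causal functions of the inputs, which gives the required independence.

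## Appendix B. Proof of Theorem 1

Let $r_1,r_2$ be the rates of the connected pair, and put $K(t)=\langle\chi_1(0)\chi_2(t)\rangle-r_1r_2$. Write $W^{n,1}$ for the space of functions whose derivatives up to order $n$ are integrable on $\mathbb R$.

Put $S=J\circ\chi_1$. Given $\chi_1$, neuron 2 fires at the rate $\Psi(t)=\rho_2(\gamma S(t),\gamma\dot S(t))$, where

$$\rho_i(x,x')=\frac{e^{-(\theta_i-x)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\,\big\langle\max(x'+\sigma' Z,0)\big\rangle .$$

Here $Z$ is standard normal, and $\sigma,\sigma'$ are the standard deviations of $g_i+h_i$ and its derivative. The derivatives of $\rho_2$ grow at most linearly, and spike counts have finite moments. Hence $\Psi$ and each of its derivatives have standard deviation $O(\gamma)$.

By stationarity, for a test function $\varphi$,

$$\int\varphi K^{(n)}dt={\rm Cov}\Big(\int\varphi(t)\chi_1(-t)\,dt,\ \Psi^{(n)}(0)\Big).$$

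For a Gaussian process, the maximal correlation between two time intervals equals the maximal correlation of linear functionals (Kolmogorov & Rozanov, 1960). For $(g_1,h_1)$, which is part of a stable Gaussian Markov process, it decays exponentially with the separation. Take $|\varphi|\le1$ supported in an interval of bounded length, and sum over such intervals. Every derivative of $K$ is then a measure of total variation $O(\gamma)$. Thus $K$ is smooth, and $\|K\|_{W^{6,1}}=O(\gamma)$.

For the unconnected pair, take the hidden input $(\tilde h_1,\tilde h_2+\gamma\tilde S)$, where $\tilde S$ is an independent copy of $S$. The processes $\tilde h_i$ are jointly stationary and Gaussian, with the same marginals as $h_i$ and with $\langle\tilde h_1(0)\tilde h_2(t)\rangle=w(t)$. Each neuron separately has the required distribution, whatever $w$ is.

The Kac–Rice formula, conditioned on $\tilde S$, gives the cross-correlation function as $\Phi_\gamma(w(t),\dot w(t),\ddot w(t))$. The function $\Phi_\gamma$ is smooth near zero, its derivatives are continuous in $\gamma$, and $\Phi_\gamma(0)=r_1r_2$. We must solve

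$$\Phi_\gamma(w,\dot w,\ddot w)-\Phi_\gamma(0)=K.\tag{12}$$

The space $W^{6,1}$ is a Banach algebra, stable under composition with smooth functions that vanish at zero. The left side of Eq. (12) is therefore a $C^1$ map from a neighborhood of zero in $W^{8,1}$ to $W^{6,1}$, with a derivative that is continuous in $(w,\gamma)$.

The derivative of a Gaussian density with respect to a cross-covariance equals its mixed derivative with respect to the two means. Hence the linearization at $w=0$, $\gamma=0$ is

$$\rho_1(0,0)\rho_2(0,0)\Big(\frac{\theta_1}{\sigma^2}-\frac{\sqrt{\pi/2}}{\sigma'}\frac{d}{dt}\Big)\Big(\frac{\theta_2}{\sigma^2}+\frac{\sqrt{\pi/2}}{\sigma'}\frac{d}{dt}\Big).$$

This is the weak-correlation formula of Burak et al. (2009), in factored form. Since $\theta_1\theta_2\neq0$, each factor is inverted by convolution with a one-sided exponential.

The implicit function theorem now gives a solution of Eq. (12) with $\|w\|_{W^{8,1}}=O(\gamma)$. Its Fourier transform is at most $C|\gamma|(1+\omega^2)^{-4}$ in modulus. For small $\gamma$ the spectral matrix of $(\tilde h_1,\tilde h_2)$ is therefore positive definite, and the required input exists. ∎

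## Appendix C. Bursts of integrated Brownian motion

Let $R$ be the $\sigma$-finite measure on paths $u$ under which $(u(0),\dot u(0))$ has Lebesgue measure and the increments of $\dot u$ form an independent two-sided Brownian motion. It is invariant under time shifts. It is also invariant under $u(t)\mapsto-u(-t)$, which maps spikes to spikes. By the Kac–Rice formula, spikes at time $t$ with slope $q$ carry the measure $q\,dq\,dt$, and the paths on their two sides are independent.

Put $\ell=\log(1/\varepsilon)$. Let $E_k(L)$ be the event $E_k$ with $\delta$ replaced by $L$.

**Lemma.** *Fix $k\ge2$ and let $\varepsilon\to0$.*

*(i) For $2\varepsilon\le L\le\delta$ and $y\ge0$, with the norm taken on $[-L,L]$ and an absolute constant $c$,*

$$R\big(E_k(L),\ \|u\|>y\sqrt L\big)\le C\varepsilon^{5/2}\ell^2L^{-1/2}e^{-cy^2}.\tag{13}$$

*(ii) $R(E_k)$ is of order $\varepsilon^{5/2}\ell^2$, and $R(E_k)/R(E_2)\to\kappa_k/\kappa_2$.*

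*(iii) Paths with the laws $R(\cdot\mid E_k)$ and $R(\cdot\mid E_2)$ can be coupled on $[-\delta,\delta]$ so that they agree outside $[-1/\ell,1/\ell]$ with probability tending to one, and their $C^1$ distance tends to zero in probability.*

*Proof.* We cut the path at the first and last spikes of the burst. This gives a core and two flanks, and the flanks are independent given the core.

### The core

Let $q,q'$ be the slopes at the first and last spikes, and let $\Delta$ be their separation. Before isolation is imposed, the measure of the core is dominated by the two-spike Kac–Rice measure

$$\frac{\sqrt3}{\pi\Delta^2}\,qq'\,e^{-2(q^2+qq'+q'^2)/\Delta}\,dq\,dq'\,dt\,d\Delta,\tag{14}$$

with a Gaussian bridge between the spikes.

Rescale time by $\varepsilon$ and slopes by $\sqrt\varepsilon$. The measure of the core becomes $\varepsilon^2\omega_k$, where $\omega_k$ does not depend on $\varepsilon$. Let $X$ be the maximum of $|\dot u|/\sqrt\varepsilon$ on the core. Equation (14) and the Gaussian tail of the bridge's maximum give

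$$\omega_k(X>y)\le Ce^{-cy^2}.\tag{15}$$

### Bounds on a flank

Let $P_q$ be the law of integrated Brownian motion started at $(0,q)$, with $q>0$. Let $T_n$ be the time of its $n$th subsequent zero, and let $V_n=|\dot u(T_n)|$. The next spike occurs at $T_2$. McKean (1963) showed that $(T_1,V_1)$ has the probability density

$$\psi_q(t,v)=\frac{3v}{\pi\sqrt2\,t^2}\,e^{-2(q^2-qv+v^2)/t}\int_0^{4qv/t}\frac{e^{-3y/2}}{\sqrt{\pi y}}\,dy .$$

Its positivity shows that $\omega_k\ne0$. The formula also gives

$$\psi_q(t,v)\le C\sqrt q\,\frac{v^{3/2}}{t^{5/2}}e^{-(q^2+v^2)/t},\qquad
\psi(t,v):=\lim_{q\to0}\frac{\psi_q(t,v)}{\sqrt q}={\rm const}\cdot\frac{v^{3/2}}{t^{5/2}}e^{-2v^2/t}.\tag{16}$$

The upper bound is sharp, up to a constant, when $q,v\le\sqrt t$. Integration shows that $P_q(T_1>L)\le C\sqrt q\,L^{-1/4}$, with a matching lower bound for $q\le\sqrt L$.

By the strong Markov property at $T_1$, for $t<L$,

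$$P_q(T_1\in dt,\ T_2>L)\le C\sqrt q\;\frac{e^{-q^2/t}}{t\,(L-t)^{1/4}}\,dt.\tag{17}$$

Hence $P_q(T_2>L)\le C\sqrt q\,L^{-1/4}\log(2+L/q^2)$.

We also need to control the slope. Put $H=\sup_{0<t\le L}|\dot u(t)-q|/(Lt)^{1/4}$. If $H>y$, then for some $n\ge0$ the oscillation of $\dot u$ on $[2^{-n-1}L,2^{-n}L]$ exceeds $cy\sqrt L\,2^{-n/4}$. This event has probability at most $C\exp(-cy^22^{n/2})$, and it is independent of $\{T_2>2^{-n-1}L\}$. Summing over $n$ when $y\ge1$ gives

$$P_q(T_2>L,\ H>y)\le C\sqrt q\,L^{-1/4}\log(2+L/q^2)\,e^{-cy^2}.\tag{18}$$

For $y<1$ this follows from the preceding bound on $P_q(T_2>L)$.

On $E_k(L)$ each flank lasts between $L/2$ and $3L/2$. Its initial slope is at most $\sqrt\varepsilon X$, so its prefactor in Eq. (18) is at most $C\varepsilon^{1/4}\ell L^{-1/4}(1+X)$. Also, $\|u\|\le C\sqrt L(X+H_-+H_+)$ with an absolute constant, where $H_\pm$ refer to the two flanks. Equations (15) and (18) prove (i).

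### Loss of memory

Consider the right flank, starting at a time $t'$ with $|t'|\le\varepsilon$ and with slope $q'=x'\sqrt\varepsilon$, where $x'$ is fixed. Let $\Gamma$ consist of the time $t$ of its downward crossing, the speed $v$ at that crossing, and the path on $[t,\delta]$.

Let $\Pi$ be the following measure: $dt\,dv$, times the law of the path started at $(0,-v)$ at time $t$, restricted to paths that stay negative until $\delta$. On the event that no further spike occurs, $\Gamma$ has the density $\psi_{q'}(t-t',v)$ with respect to $\Pi$. Compare this with

$$\Lambda=\psi(t,v)\,\mathbf 1\{\varepsilon\ell\le t\le1/\ell\}\,\Pi,$$

which does not depend on the core. By Eq. (16) and the two bounds on $P_v(T_1>L)$, the mass of $\Lambda$ in $dt$ is comparable to $dt/t$. Its total mass is therefore of order $\ell$.

By Eq. (17) and the bound on $P_q(T_1>L)$, flanks with $t<\varepsilon\ell$, with $t>1/\ell$, or with no downward crossing have total mass $O(\varepsilon^{1/4}\log\ell)$. In the remaining range, $q'/\sqrt t$ and $t'/t$ tend to zero uniformly. Substituting $v=\sqrt t\,y$ and using dominated convergence in Eq. (16), we obtain

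$$\int_0^\infty\Big|\frac{\psi_{q'}(t-t',v)}{\sqrt{q'}}-\psi(t,v)\Big|\sqrt v\,dv=\frac{o(1)}t,$$

uniformly in that range. The measure of $\Gamma$ is thus $\sqrt{q'}\,\Lambda+o(\varepsilon^{1/4}\ell)$ in total variation. By reflection, the same holds for the left flank.

We now integrate over the core. Dominated convergence applies by Eqs. (15) and (18). On $E_k$, the joint measure of the two records $\Gamma$ is

$$\kappa_k\,\varepsilon^{5/2}\,\Lambda\otimes\Lambda+o(\varepsilon^{5/2}\ell^2),\tag{19}$$

where, with $x,x'$ the rescaled slopes at the ends of the core,

$$\kappa_k=\int\sqrt{xx'}\,d\omega_k=\int_0^\infty x^2\big\langle V^{1/2}\max(1-x^2T,0)\big\rangle dx=\frac2{15}\big\langle V^{1/2}T^{-3/2}\big\rangle.\tag{20}$$

Here $(T,V)=(T_{2k-2},V_{2k-2})$ under $P_1$, and $0<\kappa_k<\infty$. This proves (ii).

After normalization, the leading term of Eq. (19) does not depend on $k$. The records can therefore be coupled to agree, and to have $t\le1/\ell$, with probability tending to one. Inside $[-1/\ell,1/\ell]$ each path has a zero and satisfies

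$$|\dot u|\le\sqrt\varepsilon X+C(H_-+H_+)\ell^{-1/4}.$$

The variables $X,H_\pm$ are tight by Eqs. (15) and (18) and by (ii). This proves (iii). ∎

## Appendix D. Proof of Theorem 2

### Change of measure

By Eq. (9) and Girsanov's theorem, the conditional law of $u=u_j$ on $[-L,L]$, $L\le\delta$, given $\mathcal F$, has a density with respect to $R$:

$$D_L=p\big(u(-L),\dot u(-L)\big)\exp\Big(\int b\,d\dot u-\frac12\int b^2dt\Big),\qquad b=a-\alpha\dot u-\beta u.$$

Here $p$ is the conditional density of the initial state. It is bounded, because at least a time $\delta$ has elapsed since $-2\delta$. Itô's formula gives

$$\int b\,d\dot u=\Big[a\dot u-\frac\alpha2\dot u^2-\beta u\dot u\Big]_{-L}^{L}+\int\Big(\frac\alpha2-\dot a\dot u+\beta\dot u^2\Big)dt.$$

Thus $D_L$ is uniformly continuous on bounded sets of $C^1$, and

$$D_L\le C\exp\big(CA\|u\|+C_0\|u\|^2\big),\tag{21}$$

where $C_0$ depends only on $\alpha,\beta$. We require $\delta$ to be so small that $4C_0\delta$ is less than the constant $c$ of Eq. (13). The density $D=D_\delta$ is bounded above and below when $A$ and $\|u\|$ are bounded.

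Let $Q_k$ be the product of the law of $\mathcal F$ and $R(\cdot\mid E_k)$. The true conditional law given $E_k$ is $Q_k$ weighted by $D$ and normalized. Also,

$$P(E_k)=R(E_k)\,Q_k[D],\tag{22}$$

where $Q_k[\cdot]$ denotes expectation.

### Uniform integrability

Given $\mathcal F$, choose $L=\min(\delta,A^{-2})$. If $L\ge2\varepsilon$, then $E_k\subset E_k(L)$, and Eqs. (13) and (21) give

$$P(E_k\mid\mathcal F)\le C\varepsilon^{5/2}\ell^2L^{-1/2}\le CA\,R(E_k).$$

The event $L<2\varepsilon$ has probability $O(\varepsilon^{3})=o(R(E_k))$, because $A$ has all moments. For each fixed $A_0$ we conclude that

$$Q_k[D\,\mathbf 1\{A>A_0\}]\le C\langle A\,\mathbf 1\{A>A_0\}\rangle+o(1).$$

On $\{A\le A_0\}$, Eqs. (13) and (21) bound the second moment of $D$. Hence $D$ is uniformly integrable as $\varepsilon\to0$. Since $A$ and $\|u\|$ are tight under $Q_k$, the mean $Q_k[D]$ is also bounded away from zero.

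### Coupling the networks

Couple $Q_k$ and $Q_2$ using the same $\mathcal F$ and the paths $u,\tilde u$ of part (iii) of the Lemma. By continuity, $D(u)-D(\tilde u)\to0$ in probability. By uniform integrability the convergence also holds in $L^1$. Equation (22) and part (ii) of the Lemma now give both statements about $P(E_k)$.

Extend the coupling by using the same $z^\perp$ in both copies. When the states of neuron $j$ at $-\delta$ agree, use also the same bridge on $[-2\delta,-\delta]$, as the Markov property allows. By Eqs. (6) and (7), with probability tending to one, all potentials then agree up to time $\delta$ outside $[-1/\ell,1/\ell]$.

A neuron $i\ne j$ can fire inside this interval only if $|u_i(0)|\le\|u_i\|/\ell$. The probability of this tends to zero, since $\|u_i\|$ is tight and $z_i^\perp(0)$ is an independent nondegenerate Gaussian variable.

With probability tending to one, the two copies therefore have the same $h$, the same spikes up to time $\delta$ apart from the burst, and the same $(g(\delta),\dot g(\delta))$. The normalized weights are uniformly integrable and close in $L^1$. Hence the true conditional laws admit a coupling with the same property.

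Finally, inject $k-2$ spikes in the second copy. The synaptic potentials produced by the two bursts then differ by a vector function $e(t)$, supported in $[d,d'+\varepsilon]$, with $\|e\|_{C^2}\le C\varepsilon$. We have $e=f\circ\varphi$, where $\varphi=\ddot e+\alpha\dot e+\beta e$ is known at time $\delta$ and has $L^2$ norm $O(\varepsilon)$.

Shifting the future noise by $\varphi$ makes the two networks evolve identically at all later times. Since $\Sigma$ is invertible, the Cameron–Martin formula shows that this shift changes the law of the noise by $O(\varepsilon)$ in total variation. Equation (3) follows. ∎

## Appendix E. Proof of Theorem 3

Let $P_\varepsilon$ be the law of the network weighted by $W/\langle W\rangle$, so that $\nu_\varepsilon(I)$ is the mean of $N_i(I)$ under $P_\varepsilon$. By Eq. (14), $R[W]$ is a constant times $\varepsilon^2$, and $\|u\|$ is tight under the normalized measure $W\cdot R$. The lower bound on $D$ therefore gives $\langle W\rangle\ge c\varepsilon^2$.

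Let $t_1,\dots,t_N$ be the spikes of neuron $j$ in $[-\delta,\delta]$. We call a nonnegative variable *bounded in mean* if its $P_\varepsilon$-expectation stays bounded as $\varepsilon\to0$.

### Activity near the spike pair

The first bound in Eq. (11) also holds conditionally on $\mathcal F_{-\delta}$, for times in $[0,\varepsilon]$. Thus $\langle W\mid\mathcal F_{-\delta}\rangle\le CA^4\varepsilon^2$. It follows that $A$, the local $C^3$ norms of $h$, the state of $g$ at $-2\delta$, and spike counts in bounded intervals before $-\delta$ are bounded in mean.

The sum $\sum_l|t_l|$ is also bounded in mean. The weighted pair itself contributes at most $2\varepsilon$. For a third spike at time $t$ we use the second bound in Eq. (11). If $|t|\ge2\varepsilon$, the ratio of $|t|$ to the span of the three spikes is at most 2, so these times contribute $O(\varepsilon^2)$ before normalization. The times $|t|<2\varepsilon$ contribute $O(\varepsilon^3)$.

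Next, condition on $\mathcal F$ and on the times and slopes $q,q'$ of the pair. Then $z_j$ is the sum of its conditional mean and a centered Gaussian process. By Jensen's inequality, the expected norm of the latter is at most the unconditional mean of $\|z_j\|$. The conditional mean is $f\circ\varphi$, where $\varphi$ has the least $L^2$ norm compatible with the four constraints.

The covariance bounds of Appendix A give $\|\varphi\|_{L^2}\le C\big(A+(q+q')/\sqrt\Delta\big)$. Integrating against Eq. (10) shows that $\|z_j\|$ is bounded in mean. By Eqs. (7) and (8), so are $\|g\|$ and the spike counts of the other neurons on $[-\delta,\delta]$.

In contrast, $N\to\infty$ in probability. Under the normalized measure $W\cdot R$, the path after the pair starts with a slope of order $\sqrt\varepsilon$ or less. By scaling, and because all $T_n$ are finite, its number of spikes before $\delta$ diverges. This carries over to $P_\varepsilon$, because $A$ and $\|u_j\|$ are tight under $P_\varepsilon$, and $D$ is bounded when they are bounded.

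### Later activity

Divide $[\delta,\infty)$ into blocks of length $\delta$. For each block, condition on the history up to a time $\delta/2$ before its start. The weight $W$ is known at that time, so Eq. (8) applies under $P_\varepsilon$. For any neuron $i$, including $j$, write the conditional mean potential on the block as

$$\mu=NJ_{ij}+\tilde\mu.$$

The function $\sum_l[J_{ij}(t-t_l)-J_{ij}(t)]$ has $C^2$ norm at most $C\sum_l|t_l|$. The state of $g$ is bounded in mean at each fixed time, by Eq. (2). Hence $\|\tilde\mu\|_{C^2}$ is bounded in mean, provided that the counts in all earlier blocks are.

On an interval where $J_{ij}$ is monotone we have $|\dot\mu|\le\pm\dot\mu+2|\dot{\tilde\mu}|$, with a fixed sign. The integral of $e^{-c\mu^2}\dot\mu$ is bounded, and there are finitely many such intervals. Equation (8) thus gives

$$\int\lambda\,dt\le C(1+\|\tilde\mu\|),$$

whatever the value of $N$. By induction, $\|\tilde\mu\|_{C^2}$ and the spike counts are bounded in mean on every block.

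We need one more estimate. On an interval of length at most one,

$$\int e^{-c\mu^2}|\dot\mu|\,dt\le C\big(1+\|\ddot\mu\|_\infty^{1/2}\big).\tag{23}$$

This is immediate if $\mu$ is monotone. Otherwise $\|\dot\mu\|_\infty\le\|\ddot\mu\|_\infty$. With $G$ a bounded primitive of $e^{-cy^2}$, we then have

$$\int e^{-c\mu^2}\dot\mu^2dt=[G(\mu)\dot\mu]-\int G(\mu)\ddot\mu\,dt\le C\|\ddot\mu\|_\infty,$$

and Eq. (23) follows from the Cauchy–Schwarz inequality.

### The three cases

*(a)* We may assume that $I$ lies in one block and that $|J_{ij}|\ge2c_1>0$ on $I$. On the event $\|\tilde\mu\|_{C^2}\le c_1N$, Eq. (8) gives $\int_I\lambda\,dt\le C(1+N)e^{-cN^2}$, whose mean tends to zero.

The complementary event has probability tending to zero. On it, Eq. (23) gives $\int_I\lambda\,dt\le C(1+\|\tilde\mu\|_{C^2}^{1/2})$, and the square of this bound is bounded in mean. By the Cauchy–Schwarz inequality its contribution also tends to zero.

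*(b)* Here $\mu=\tilde\mu$ on $I$, and $\|\tilde\mu\|$ is tight. The lower bound in Eq. (8) gives the claim.

*(c)* Write $I=[t_0,t_0+\eta]$, with $\eta$ so small that $J_{ij}$ is monotone and nonzero on $(t_0,t_0+\eta]$.

Suppose that $J_{ij}$ is positive there. Since $J_{ij}(t_0)=0$, tightness of $\tilde\mu$ gives $P_\varepsilon(u_i(t_0)<0)\ge c$. On the other hand, $u_i(t_0+\eta)\to+\infty$ in probability. The probability of a spike in $I$ therefore stays bounded away from zero.

Suppose instead that $J_{ij}$ is negative there. Then $\dot\mu\le|\dot{\tilde\mu}|$ on $I$, and Eq. (8) gives $\nu_\varepsilon([t_0,t_0+\eta'])\le C\eta'$ for every $\eta'<\eta$. The rest of $I$ is covered by (a). Letting $\eta'\to0$ completes the proof. ∎
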